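\documentclass[a4paper,10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theor}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{exam}{Example}

\begin{document}

\title{A short convergence proof for Fictitious Play with Extended Kalman Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many decentralised optimisation problems can be solved by letting agents learn an equilibrium of a game. In one such learning rule, EKF fictitious play, each player best responds to the predictions of extended Kalman filters whose observation variance is perturbed by Gaussian noise. Smyrnakis (2013) asserted that this rule converges to a pure Nash equilibrium in every $n$-player, two-action game with a better reply path.

We show that the assertion needs two amendments, and we give a short, self-contained proof of the amended theorem. Negative variances must be excluded, and we replace them by zero. For play to remain at an equilibrium, ties must be restricted, and we ask that the paths can be chosen to end at strict equilibria. The proof rests on one observation: a small variance makes a filter adopt its latest observation, and a large variance freezes it. This gives almost sure convergence, with a geometric tail bound that is uniform in the initial beliefs. No condition on ties is needed for reaching an equilibrium, or for convergence in $2\times2$ games.
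\end{abstract}

\section{Introduction}
Teams of agents that must optimise a common objective without a central controller appear in sensor networks, traffic management and scheduling. With suitable local rewards such a task becomes a potential game \citep{ms,ams}. A learning rule then solves the task, at least locally, if it leads the agents to a pure Nash equilibrium.

In fictitious play \citep{brown} players best respond to the empirical frequencies of their opponents' actions. In order to follow opponents whose behaviour changes, \citet{sl} replaced these frequencies by the output of a particle filter, and \citet{smy} by that of the cheaper extended Kalman filter (EKF). The main result of the latter paper, its Theorem 2, asserts convergence in $n\times2$ games with a better reply path when the observation covariance is $Z=(r+\epsilon)I$ with Gaussian $\epsilon$. Convergence in potential games is stated again by \citet{sv}, who apply the algorithm to robot teams. The 2013 argument calculates that two players avoid a simultaneous switch with positive probability, and then invokes this along a path. It gives no lower bound on that probability, which depends on the unbounded state of the filters, and it does not control which of several dissatisfied players moves first.

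For rules with built-in inertia and finite or fading memory there is a standard route to convergence: show that from every state, with probability bounded below, play follows a better reply path and is absorbed at its end \citep{young93,young04,mas}. We borrow this scheme. EKF fictitious play has no explicit inertia and no fixed rate of forgetting, and our contribution is to notice that the two tails of $\epsilon$ supply both. The players can therefore be moved one at a time, in any order, from any state. No switching threshold is calculated and there is no separate analysis of two players.

The theorem cannot be proved exactly as printed, because in that form it is false for two reasons.
\begin{enumerate}
\item The number $r+\epsilon$ can be negative, and then $Z$ is not a covariance matrix. If such values are used anyway, play almost surely fails to converge even in the $2\times2$ coordination game. We replace them by zero and leave all other values unchanged. This convention is our choice. For a positive floor, or for redrawing $\epsilon$, we prove only the weaker statements of Proposition \ref{other}.
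\item An equilibrium that is not strict need not retain the players, even in a potential game. We prove that an equilibrium is \emph{reached} in every $n\times2$ game with a better reply path, and that play \emph{converges} if the paths can be chosen to end at strict equilibria. This is weaker than the familiar assumption that all pure equilibria are strict \citep[e.g.][Assumption 1]{ae}.
\end{enumerate}

Section \ref{background} fixes the game-theoretic notation and Section \ref{algorithm} describes the algorithm. Section \ref{theory}, with the matrix calculation of Appendix \ref{appA}, contains the whole proof. Section \ref{scope}, on which the proof does not depend, gives the counterexamples and treats other conventions for the noise. We close with our conclusions.

\section{Background}
\label{background}
This section collects the few notions from game theory that we need.

\subsection{Game theory definitions}
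In an $n\times2$ game, $n\geq2$, each player $i$ chooses an action $s^i\in\{1,-1\}$ and receives a reward $u^i(s)$, where $s=(s^i,s^{-i})$ is the joint action. His gain from playing $1$ instead of $-1$ is
\[
d^i(s^{-i})=u^i(1,s^{-i})-u^i(-1,s^{-i}).
\]
We call $s^{-i}$ \emph{decisive} if $d^i(s^{-i})\neq0$, that is, if player $i$ has a unique best response to it. A joint action $s$ is a \emph{pure Nash equilibrium} if every $s^i$ is a best response to $s^{-i}$. The equilibrium is \emph{strict} if in addition every $s^{-i}$ is decisive.

\subsection{Better reply paths and potential games}
A \emph{better reply path} is a sequence of joint actions in which, at each step, one player changes his action and strictly increases his reward. A game \emph{has a better reply path}, or is weakly acyclic \citep{young04}, if from every joint action such a path, possibly of length zero, leads to a pure Nash equilibrium. Potential games have this property, since each step increases the potential.

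\section{Fictitious play and EKF}
\label{algorithm}
We recall the algorithm of \citet{smy}. Fix $q,r,\tau>0$. Each player keeps a separate filter for each opponent. A filter consists of a mean $m=(m[1],m[-1])^T$ and a covariance matrix $P$, with arbitrary initial values. It predicts the mixed strategy $\sigma=h(m)$, where
\[
\sigma(y)=\frac{\exp(m[y]/\tau)}{\exp(m[1]/\tau)+\exp(m[-1]/\tau)},\qquad y=\pm1 .
\]
At each iteration every player best responds to the product of his predictions. An indifferent player repeats his previous action, or chooses arbitrarily at the first iteration. Each filter then observes the action $y$ of its opponent. With $z$ the indicator vector of $y$ and $H$ the Jacobian of $h$ at $m$, its new state $(m',P')$ is given by
\begin{equation}
\label{ekf}
\begin{gathered}
P^-=P+qI,\qquad S=HP^-H^T+Z,\qquad K=P^-H^TS^{-1},\\
m'=m+K(z-h(m)),\qquad P'=P^--KSK^T .
\end{gathered}
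\end{equation}
The observation covariance is
\begin{equation}
\label{noise}
Z=\rho I,\qquad \rho=\max(r+\epsilon,0).
\end{equation}
Here $\epsilon$ is Gaussian white noise, drawn independently for each filter and each iteration, with mean zero and a fixed positive variance that may be arbitrarily small. When $\rho=0$ the gain $K$ is defined as its limit for $\rho\downarrow0$, which exists by Appendix \ref{appA}.

We say that the process \emph{converges to $s$} if $s$ is played at all sufficiently late iterations. By Proposition \ref{moves}(a) below, the predictions then almost surely converge to $s$ as well.

\section{Theoretical Results}
\label{theory}
Only two numbers in a filter matter: the log-odds of its prediction and a multiple of their variance. Let $\ell=(1,-1)^T$ and put
\[
x=\frac{\ell^Tm}{\tau},\qquad w=\frac{2\,\ell^TP^-\ell}{\tau^2},\qquad c=\frac{4q}{\tau^2},\qquad a=\sigma(1)\sigma(-1),
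\]
so that $1/\sigma(y)=1+e^{-yx}$. A prime denotes the value at the next iteration.

\begin{prop}
\label{scalar}
When a filter observes the action $y$,
\begin{equation}
\label{rec}
yx'=yx+g\,(1+e^{-yx}),\qquad w'=(1-g)w+c,\qquad\text{where } g=\frac{a^2w}{a^2w+\rho}.
\end{equation}
\end{prop}

\begin{proof}
This is a substitution in (\ref{ekf}), carried out in Appendix \ref{appA}.
\end{proof}

Initially $w\geq c$. Hence $0<g\leq1$ and $c\leq w'\leq w+c$ at all iterations.

\begin{prop}
\label{moves}
(a) We always have $yx'>yx$. If $y$ is observed at all late iterations, then $yx\to\infty$ almost surely.

(b) If $\rho\leq ca^2/3$, then $yx'\geq|x|+\frac12$ and $w'\leq2c$.

(c) If $\rho>0$, then $|x'-x|\leq w/\rho$.
\end{prop}

\begin{proof}
(a) The increment of $yx$ is at least $g>0$. If $yx$ stayed bounded, then $g$ would tend to $0$ while $a^2w$ stayed bounded away from $0$. This forces $\rho\to\infty$, which has probability zero.

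(b) Here $g\geq\frac34$, which gives the first claim if $yx=|x|$. If $yx=-|x|$, use also $\frac34e^{|x|}\geq\frac{3e}{4}|x|\geq2|x|$. The second claim follows from $(1-g)w=g\rho/a^2\leq c$.

(c) We have $|x'-x|=g/\sigma(y)$, $g\leq a^2w/\rho$ and $a^2\leq\sigma(y)$.
\end{proof}

Part (b) is the key. However confident a filter is of the wrong action, one small variance makes it still more confident of the observed one.

We now pass from beliefs to actions. Let $x^{ij}$ be the log-odds in player $i$'s filter for player $j$, and let $\pi^i$ be the product of his predictions. Then
\begin{equation}
\label{odds}
\log\frac{\pi^i(s^{-i})}{\pi^i(\tilde s^{-i})}=\sum_{j\neq i}\gamma_jx^{ij},\qquad \gamma_j=\frac{s^j-\tilde s^j}{2}\in\{-1,0,1\}.
\end{equation}
A linear combination with coefficients in $\{-1,0,1\}$ will be called a \emph{signed sum}, and \emph{nontrivial} if some coefficient is nonzero. Fix an integer $L\geq1$ such that
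\begin{equation}
\label{L}
e^L\,|d^i(s^{-i})|>\sum_{\tilde s^{-i}}|d^i(\tilde s^{-i})|\qquad\text{for all $i$ and all decisive $s^{-i}$.}
\end{equation}
Player $i$ is \emph{sure of $s$} if $s^jx^{ij}\geq L$ for all $j\neq i$.

\begin{prop}
\label{sure}
(a) If $s^{-i}$ is decisive and at least $e^L$ times as likely under $\pi^i$ as every other decisive $\tilde s^{-i}$, then player $i$ plays the best response to $s^{-i}$. In particular he does so if $s^{-i}$ is decisive and he is sure of $s$.

(b) If all players are sure of a strict equilibrium $s$, they play $s$ forever.
\end{prop}

\begin{proof}
(a) By (\ref{L}), the term of $s^{-i}$ in the expected gain $\sum\pi^i(\tilde s^{-i})d^i(\tilde s^{-i})$ outweighs all the others together. The particular case follows from (\ref{odds}). (b) They play $s$ by (a), and remain sure of it by Proposition \ref{moves}(a).
\end{proof}

Set
\[
N=1+(L+1)3^n+2^n,\qquad R=cnN^2 .
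\]
To \emph{refresh} a filter at an iteration is to give it any $\rho\leq ca^2/3$, and to \emph{hold} it is to give it any $\rho\geq R$. These two operations suffice to steer the process.

\begin{prop}
\label{steer}
Let $\mathcal E$ be a set of joint actions that can be reached from every joint action by a better reply path. From any state of the filters we can choose at each iteration, as a function of the past, which filters to refresh and which to hold, so that within $N$ iterations some $s\in\mathcal E$ is played and all players become sure of it.
\end{prop}

\begin{proof}
Filters that are not refreshed below are held. At the first iteration refresh all filters. Then $w\leq cN$ at iterations $2,\ldots,N$, so Proposition \ref{moves}(c) and the choice of $R$ show that, during these iterations,
\begin{equation}
\label{drift}
\text{the sum of $|x'-x|$ over all holds of one player's filters is at most $1$.}
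\end{equation}

\emph{Step 1: move away from indifference.} All players do the following in parallel. Write $x_1,\ldots,x_{n-1}$ for the log-odds of one player. For $k=1,\ldots,n-1$ in turn, refresh filter $k$ until $|x_k|$ is at distance at least $L+1$ from every signed sum of $\xi_1,\ldots,\xi_{k-1}$, including $0$, and let $\xi_k$ be the value of $x_k$ at that moment. The forbidden values form at most $3^{k-1}$ open intervals of length $2(L+1)$, and each refresh increases $|x_k|$ by at least $\frac12$. The step therefore takes at most $\sum_{k<n}4(L+1)3^{k-1}\leq(L+1)3^n$ iterations.

Every nontrivial signed sum of the $\xi_k$ has absolute value at least $L+1$, as one sees from its last nonzero coefficient. By (\ref{drift}), while the player's filters are held, the corresponding sum of the $x_k$ keeps its sign and has absolute value at least $L$. By (\ref{odds}), his most likely decisive $s^{-i}$ thus stays the same and leads the other decisive ones by a factor of at least $e^L$. So his action does not change, by Proposition \ref{sure}(a). A player with no decisive $s^{-i}$ never changes his action anyway.

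From now on $|x|\geq L$ in every filter, because $|\xi_k|\geq L+1$, refreshes increase $|x|$, and holds obey (\ref{drift}). A hold therefore cannot change the sign of $x$. Hence a player whose filters are all refreshed when $s$ is played becomes sure of $s$, and stays sure of it while they are held.

\emph{Step 2: follow the path.} Let $s_0$ be the joint action played next, and let $s_0,\ldots,s_J$ be a shortest better reply path to $\mathcal E$, so that $J<2^n$. When $s_k$ is played, $k<J$, refresh all filters of the player $i$ who moves between $s_k$ and $s_{k+1}$. Since $s_k^{-i}$ is decisive, Proposition \ref{sure}(a) shows that he plays $s_{k+1}^i$ until he is refreshed again. The other players keep their actions, so $s_{k+1}$ is played next. When $s_J$ is played, refresh all filters. Every player is now sure of $s_J$, and at most $N$ iterations have been used.
\end{proof}

\begin{theor}
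\label{main}
Consider EKF fictitious play with covariance (\ref{noise}) in an $n\times2$ game with a better reply path, started from any state.

(a) Almost surely a pure Nash equilibrium is played at some iteration.

(b) If from every joint action some better reply path leads to a strict equilibrium, then the process almost surely converges to a strict equilibrium. This covers every game with a better reply path, and so every potential game, whose pure equilibria are strict.

Let $T$ be the first iteration at which an equilibrium is played in (a), or from which play stays at a strict equilibrium in (b). Then $\Pr(T>kN)\leq(1-\delta)^k$ for all $k\geq1$, where $\delta>0$ does not depend on the initial state.
\end{theor}

\begin{proof}
Whatever its state, a filter is refreshed if $\epsilon\leq-r$ and held if $\epsilon\geq R-r$. Let $p>0$ be the smaller of the probabilities of these events. Conditionally on any past, the noise of the next $N$ iterations carries out the choices of Proposition \ref{steer} with probability at least $\delta=p^{\,n(n-1)N}$. Thus $k$ consecutive blocks of $N$ iterations all fail with probability at most $(1-\delta)^k$. For (a) let $\mathcal E$ be the set of pure equilibria. For (b) let it be the set of strict equilibria, and apply Proposition \ref{sure}(b).
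\end{proof}

With two players ties do no harm, and we obtain Theorem 1 of \citet{smy} for its whole class of games.

\begin{theor}
\label{two}
In a $2\times2$ game that has a pure Nash equilibrium, EKF fictitious play with covariance (\ref{noise}) almost surely converges to one.
\end{theor}

\begin{proof}
Suppose that each of $d^1,d^2$ takes a positive and a negative value. Then each player strictly prefers either to match or to mismatch his opponent. As a pure equilibrium exists, they prefer the same. So two joint actions are strict equilibria and the other two are one better reply away, and Theorem \ref{main}(b) applies.

Otherwise, say, $d^1$ does not take both signs. Predictions are fully mixed, so player 1 always plays the same action $y$, and $y$ is a best response to both actions of player 2. The expected gain of player 2 is an affine function of his prediction $\sigma(y)$, which increases to $1$. His action is therefore eventually constant, and by continuity it is a best response to $y$.
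\end{proof}

\section{Examples that define the scope of the results}
\label{scope}
The first part of this section shows that the condition in Theorem \ref{main}(b) cannot simply be dropped. The second part examines other readings of $Z=(r+\epsilon)I$.

\subsection{Equilibria that are not strict}

\begin{exam}
Players 1 and 2 each receive $1$ for matching player 3, and $0$ otherwise. Let $d^3(1,1)=0$, $d^3(-1,-1)=1$ and $d^3(1,-1)=d^3(-1,1)=-1$. The only pure equilibrium is $(1,1,1)$. The game has a better reply path: players 1 and 2 first match player 3, and if this gives $(-1,-1,-1)$, then player 3 switches and they follow him.

If the process converged to $(1,1,1)$, the probabilities $\alpha,\beta>0$ that player 3 assigns to his opponents playing $-1$ would tend to $0$. His expected gain $3\alpha\beta-\alpha-\beta$ would become negative, and he would play $-1$. So almost surely the process does not converge to a pure equilibrium. Only Proposition \ref{moves}(a) was used, so the example works for any choice of the variances $\rho\geq0$ that does not tend to infinity.
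\end{exam}

\begin{exam}
Let three players share the reward $2s^1+2s^2+s^3(s^1-s^2)$, which is a potential. Players 1 and 2 always play their dominant action $1$, and player 3 follows the sign of $x^{31}-x^{32}$. For either of his filters, let $B_t$ count the iterations up to $t$ with $\rho=0$. By (\ref{rec}) each of them adds at least $1$ to $x$, so almost surely $x$ grows at least linearly, and $e^{-x}$ and $a^2w$ decay exponentially. By the Borel--Cantelli lemma, $0<\rho_t<t^{-2}$ occurs only finitely often. Hence (\ref{rec}) gives $x_t=B_t+O(1)$. Up to a bounded error, $x^{31}-x^{32}$ is thus a nondegenerate symmetric random walk, and player 3 almost surely switches infinitely often.
\end{exam}

\subsection{The covariance matrix $Z$}
In the \emph{coordination game} two players receive $1$ if their actions agree and $0$ otherwise. It shows that $\epsilon$ must be redrawn, and that uniformly small perturbations do not suffice.

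\begin{exam}
\label{cycle}
Take $\tau=1$ and the values $q=0.01$, $r=0.1$ used by \citet{smy}. Suppose that $|\epsilon|\leq10^{-3}$ throughout, which has positive probability if $\epsilon$ is drawn only once. Start with log-odds of opposite signs, and with $0<|x|\leq0.31$ and $0.27\leq w\leq0.29$ in both filters. The players choose different actions, so $yx=-|x|$ in both filters. We have $a^2/\rho\in[0.589,0.632]$, and hence
\[
g\in[0.137,0.155],\qquad w'=\frac{w}{1+a^2w/\rho}+0.04\in[0.27,0.29].
\]
For fixed $g$ the value $yx'=g(1+e^{|x|})-|x|$ decreases in $|x|$ on this range, so it lies between $0.137(1+e^{0.31})-0.31>0$ and $0.31$. Both log-odds change sign and the initial conditions hold again. The players never coordinate.
\end{exam}

Negative variances, on the other hand, cannot be allowed.

\begin{prop}
\label{negative}
If (\ref{ekf}) is run with $\rho=r+\epsilon$ even when this number is negative, then in the coordination game the process almost surely does not converge to a pure equilibrium.
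\end{prop}

\begin{proof}
See Appendix \ref{appB}.
\end{proof}

There are ways other than (\ref{noise}) to exclude them. Two that keep $S$ invertible are partly covered by the same proof.

\begin{prop}
\label{other}
Fix a game as in Theorem \ref{main}(b) and an initial state.

(a) If $\rho=\max(r+\epsilon,\eta)$, the probability of convergence to a strict equilibrium tends to $1$ as $\eta\downarrow0$.

(b) If $\rho$ is $r+\epsilon$ conditioned to be positive, this probability is positive. Moreover, almost surely either the process converges to a strict equilibrium or $\max_{i\neq j}|x^{ij}|\to\infty$.
\end{prop}

\begin{proof}
Propositions \ref{sure} and \ref{steer} do not depend on the law of $\rho\geq0$. Since $|x'|\leq|x|+1+e^{|x|}$, over a fixed number of iterations $a$ has a positive lower bound that depends only on that number and on a bound for the initial $|x|$.

(a) Fix $k$. For small enough $\eta$, the value $\rho=\eta$ is a refresh throughout the first $kN$ iterations. So the probability of convergence is at least $1-(1-\delta)^k$.

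(b) From any state with $\max|x^{ij}|\leq B$, the choices of Proposition \ref{steer} are carried out with probability at least some $\delta_B>0$. Hence, for each integer $B$, the process almost surely converges if it visits such states infinitely often.
\end{proof}

\section{Conclusion}
With two actions, an extended Kalman filter reduces to the recursion (\ref{rec}), in which a small observation variance overwrites the belief and a large one preserves it. Random variances therefore let EKF fictitious play follow a better reply path in bounded time, with probability bounded below. Once negative variances are replaced by zero, an equilibrium is almost surely reached in every $n\times2$ game with a better reply path. Play converges if the paths can end at strict equilibria, and in every $2\times2$ game with a pure equilibrium.

For weak noise the constant $\delta$ is extremely small, so the result does not explain the fast convergence reported in simulations. Example \ref{cycle} shows that no bound can be uniform in both the initial state and the strength of the noise. We have not settled whether convergence is almost sure when the variance is conditioned to be positive.

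\appendix
\section{Proof of Proposition \ref{scalar}}
\label{appA}
We have $H=(a/\tau)\ell\ell^T$ and $\ell^T\ell=2$, so the symmetric matrix $S$ satisfies $S\ell=(a^2w+\rho)\ell$. Therefore
\[
K=\frac{a}{\tau(a^2w+\rho)}\,P^-\ell\ell^T,\qquad \ell^TK=\frac{\tau g}{2a}\,\ell^T .
\]
For $w>0$ these expressions are continuous at $\rho=0$. Since $z-h(m)=y\,\sigma(-y)\,\ell$, we obtain
\[
x'-x=\frac{g}{a}\,y\,\sigma(-y)=\frac{yg}{\sigma(y)},\qquad
\frac{2}{\tau^2}\,\ell^TKSK^T\ell=\frac{g^2(a^2w+\rho)}{a^2}=gw .
\]
The first identity is the formula for $x'$. By the second, the update reduces $w$ to $(1-g)w$, and adding $qI$ at the next iteration adds $c$. \qed

\section{Proof of Proposition \ref{negative}}
\label{appB}
We use two standard facts \citep[Sections 12.13 and 12.15]{williams}. A square integrable martingale converges almost surely on the event that the conditional variances of its increments are summable. Adapted events occur infinitely often, up to a null set, exactly when the sum of their conditional probabilities diverges (L\'evy's lemma).

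The matrix $S$ is almost surely invertible, so (\ref{rec}) still holds, although $w$ may now have either sign. Convergence to $(y,y)$ requires that from some iteration on a filter observes only $y$ and has $yx\geq0$. By symmetry it suffices to take a filter that always observes $1$, started from any state, and to show that the event $A=\{x_t\geq0\text{ for all }t\}$ is null. We stop the filter when $x<0$. For $x\geq0$ put
\[
v=a^2w,\qquad X=2+x,\qquad \lambda=\frac{\min(|v|,1)}{X}\leq\frac12 .
\]
The constants below do not depend on the state.

First we show that $\sum\lambda_t<\infty$ almost surely on $A$. Suppose that $|v|\leq4+c$. If $v+\rho$ lies strictly between $0$ and $-v/X$, then $g<-X$ and $x'<0$. The Gaussian density is bounded below on bounded sets, so this has probability at least a constant times $\lambda$. Suppose instead that $|v|>4+c$. Then $\rho\in[1,2]$ gives $g\in[\frac23,2]$ and $0<x'-x\leq4$. Hence $X'\leq3X$, $e^{-4}\leq a'/a\leq1$, and
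\[
v'=(a'/a)^2g\rho+c\,a'^2\in[e^{-9},\,4+c],
\]
which puts us in the first case. In both cases $x$ becomes negative within two iterations with probability at least a constant times $\lambda$. L\'evy's lemma, applied to even and odd iterations separately, proves the claim.

Next let $U=(v+\rho)/\max(|v|,1)$. On $[-\frac12,\frac12]$ the density of $U$ and its derivative are bounded uniformly in $v$. This is clear for $|v|\leq1$. For $|v|>1$ it follows from Gaussian decay, because $|U|\leq\frac12$ forces $|\rho|\geq|v|/2$. For $v\neq0$ we deduce
\[
\Pr(|U|<\lambda)\leq C\lambda,\qquad
\bigl|\mathbb E[U^{-1};|U|\geq\lambda]\bigr|\leq C,\qquad
\mathbb E[U^{-2};|U|\geq\lambda]\leq C/\lambda,
\]
where the middle bound pairs the values $U$ and $-U$. By (\ref{rec}),
\[
\theta:=\frac{X'}{X}-1=\operatorname{sign}(v)\,(1+e^{-x})\,\frac{\lambda}{U}.
\]
So $\theta\mathbf 1_{|U|\geq\lambda}$ has conditional mean and second moment $O(\lambda)$, and differs from $\theta$ with conditional probability $O(\lambda)$. This is trivially true for $v=0$ as well. By the two facts above, $\sum\theta_t$ converges almost surely on $A$.

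It follows that, almost surely on $A$, $X_t\leq X_0\exp(\sum_{k<t}\theta_k)$ is bounded and $g_t\to0$. Then $a_t$ is bounded away from $0$, so $\lambda_t\to0$ gives $w_t\to0$. This contradicts $w'=(1-g)w+c$. Hence $A$ is null. \qed

\end{document}
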